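# Searching for Policies under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a simulator would like to find the best policy in a large class without simulating each one. When the environment is partially observed and the policies have memory, the known agnostic methods need a number of samples exponential in the horizon. Recent work [KLS25] removes this cost in fully observed Block MDPs, given an exploratory distribution and the ability to reset the simulator. How far that result extends was left open.

We show that it extends to every controlled process of low rank, including every POMDP with few hidden states. Our algorithm competes with each covered policy in an arbitrary finite class $\Pi$ of history-dependent policies. Its sample complexity is polynomial in the rank, the horizon, the number of actions, the inverse accuracy, the coverage coefficient and $\log|\Pi|$. It needs no observability condition, model class or value function class, and its cost does not depend on the number of observations or on the memory of the policies. It works even if the simulator can only be rewound to an observed history. The main tool is a set-valued certificate for the value of a policy, which we construct using outcome indistinguishability.

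## 1 Introduction

Policies for sequential tasks are often chosen in simulation. The designer of a tutoring system, for instance, may have a simulated student and a very large family of candidate tutors. What the student knows is hidden. What the student says is free text, which may never repeat, and a good tutor responds to the whole conversation. The designer can rewind the simulation and try a different reply, but has no trustworthy parametric model of the student.

*Agnostic policy search* formalizes this task: given a class $\Pi$, find a policy nearly as good as the best one in $\Pi$, without assuming that any known class describes the environment. Kearns, Mansour and Ng [KMN99] showed that simulations of a POMDP can be shared among policies, so that the cost grows only with $\log|\Pi|$. With $K$ actions and horizon $H$, however, their methods take about $K^H$ samples. Some extra help is needed to do better, since a tiny POMDP can hide its reward behind a password.

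The customary help is an *exploratory distribution* over situations from which to start [KL02]. Krishnamurthy, Li and Sekhari [KLS25] studied it together with the ability to return to any visited state, a combination they call *hybrid resets*. They proved that neither kind of access suffices alone, and that together they give polynomial sample complexity in Block MDPs.

Their theorem has two restrictions. First, each observation must determine the latent state, and policies act on the current observation only. Second, the exploratory distribution must dominate every one-step transition. Li [Li25, Section 8.4] poses the generalization of the theorem as an open problem, naming low-rank MDPs and ordinary concentrability as the next targets.

Partial observability lies further out. One can view a POMDP as an MDP whose states are histories, but this MDP has neither low rank nor bounded concentrability. No two histories share a successor, and a deterministic policy has density ratio $K^{h-1}$ against random play at step $h$. In this work, we show that hybrid resets suffice nonetheless.

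### 1.1 Policy Search with Checkpoints

An environment has $K$ actions, a countable observation set $\mathcal O$, and countable sets of *checkpoints* $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_{H+1}$. Taking action $a$ at $x\in\mathcal X_h$ produces a random pair
$$(o,x')\sim P(\cdot\mid x,a),\qquad o\in\mathcal O,\quad x'\in\mathcal X_{h+1}.$$
The learner sees $o$ and receives an opaque handle to $x'$. It starts with a handle to $x_1$, and it may take any action at any handle it holds, as often as it likes. It may also request a handle drawn from an exploratory distribution $\mu_h$ on $\mathcal X_h$. Each such operation costs one sample and uses fresh randomness.

A POMDP fits this description in two ways. With *hidden-state checkpoints*, the simulator restores its internal state without revealing it. With *history checkpoints*, it only samples the next observation conditionally on a past history, as a language model does when given the same prefix again.

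**Strategies and Rank.** We bundle a policy with its objective. A *strategy* $\sigma$ at layer $h$ consists of a deterministic rule that chooses the actions at steps $h,\dots,H$ from the observations received since step $h$, and a payoff in $[0,1]$ that is an arbitrary function of these observations. Its expected payoff from $x\in\mathcal X_h$ is $V^\sigma(x)$.

The learner is given a finite set $\Pi$ of strategies at layer $1$. We write $J(\pi)=V^\pi(x_1)$, and $d_h^\pi$ for the law of the $h$-th checkpoint under $\pi$. A dummy first step accommodates a random start, and appending fresh bits to each observation accommodates policies that toss coins.

**Definition (Rank and Coverage).** Let $\mathcal V_h$ be the linear span of the functions $V^\sigma$ over all strategies at layer $h$. The environment has *rank* at most $d$ if $\dim\mathcal V_h\le d$ for all $h$. For a distribution $\nu$ on $\mathcal X_h$, let
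$$\kappa_\nu(x)=\sup\{|f(x)| : f\in\mathcal V_h,\ \mathbb E_\nu[f^2]\le1\}.$$
The *coverage coefficient* of $\pi$ is $\kappa(\pi)=\max_{h\le H}\mathbb E_{x\sim d_h^\pi}[\kappa_{\mu_h}(x)]$.

A POMDP with $S$ hidden states has rank at most $S$ under either kind of checkpoint. If $d_h^\pi\le C\mu_h$ for all $h$, which is the usual concentrability condition for a single policy, then $\kappa(\pi)\le\sqrt{Cd}$. Coverage is much weaker than concentrability. For history checkpoints, it only asks that the exploratory beliefs robustly span the beliefs that $\pi$ encounters.

### 1.2 Our Contributions

**Policy Search Takes Polynomially Many Samples.** Our main result is an algorithm that knows a bound on the rank, but nothing else about $P$ or the spaces $\mathcal V_h$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. In any environment of rank at most $d$, the algorithm of Figure 1 uses*
$$\mathrm{poly}\big(d,\ K,\ H,\ 1/\varepsilon,\ \log|\Pi|,\ \log(1/\delta)\big)$$
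*samples. With probability at least $1-\delta$, it returns $\hat\pi\in\Pi$ and estimates $\hat J$ such that, for every $\pi\in\Pi$,*
$$J(\hat\pi)\ge J(\pi)-\varepsilon\kappa(\pi)\qquad\text{and}\qquad|\hat J(\pi)-J(\pi)|\le\varepsilon\kappa(\pi).$$

Only the policy we compare against has to be covered. To our knowledge, the best earlier bound for POMDPs with arbitrary policy classes was of order $\min\{|\Pi|,K^H\}$, even with hybrid resets.

The theorem concerns samples. The running time is exponential in $H$, and the degree of the polynomial, given in Section 3.2, is large.

**One Algorithm Handles Many Settings.** Since strategies may carry different payoffs, one run evaluates many policies under many objectives. We obtain the following consequences.

**Theorem 2 (Informal).** *With hybrid resets, polynomially many samples suffice to*

1. *search in a POMDP, if $\mu$ covers the comparator's hidden states (hidden-state checkpoints) or its beliefs (history checkpoints);*
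2. *find equilibria of a low-rank partially observed game within arbitrary covered policy classes;*
3. *search in a low-rank MDP with unknown features, under concentrability of the comparator alone.*

The last item, which is the fully observed special case, meets both targets named in [Li25] for low-rank MDPs.

**The Coverage Coefficient Is Necessary.** One might hope that covering the hidden states is enough under either kind of checkpoint. It is not.

**Theorem 3 (Informal).** *There are two-state POMDPs in which random play covers the hidden states, yet policy search with history checkpoints takes $\Omega(\kappa^2)$ samples, where $\kappa=2^{(H-1)/2}$ is the coverage coefficient of the best policy.*

### 1.3 Our Techniques: Value Certificates

The following problem shows what resets provide.

**Example.** A hidden bit starts at $1$, and there is a secret $w\in\{0,1\}^H$. At step $h$, action $w_h$ preserves the bit, and the other action replaces it with a fair coin. All observations are blank except the last, which shows the final bit and is the payoff. The class $\Pi$ contains all action sequences, and $\mu$ is generated by uniformly random actions.

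Every sequence except $w$ has value $1/2$, so complete episodes are nearly useless. But suppose that we know a suffix of $w$. Running it repeatedly from a hidden-state checkpoint reveals the bit stored there, which lets us find the preceding letter. In this way, the value of one strategy becomes a *feature* of an opaque checkpoint.

In general, we keep a short list of strategies whose values form a feature vector $\phi(x)$. We try to represent every other value function as $\langle\phi(x),\theta\rangle$. Computing the coefficients $\theta$ by backward regression is unsafe, since each layer can multiply the error.

**Certificates.** We instead keep a *set* $\Theta(\sigma)$ of coefficients for each strategy. A vector belongs to this set if it approximately satisfies the Bellman equation against some *selection*, which assigns to each next observation $o$ a member of the set of the continuation $\sigma o$. Bellman residuals lie in $\mathcal V_h$, so coverage controls them at the checkpoints that a policy visits. Along a real episode, they add up with no amplification.

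The difficulty is to choose the selections. If each observation is seen only once, an unrestricted selection can overfit and certify a false value. If selections are restricted too much, the sets become empty. The correct selection maps $o$ to the coefficients of $V^{\sigma o}$. We can compute it by rollouts for a few strategies, but not for all of them.

**Selections from a Predictor.** We learn a predictor that guesses, from $o$ alone, which checkpoint produced it and what the next features are. The permitted selections are the best responses to this predictor under linear objectives. They form a small family, so they do not overfit.

Now suppose that the true coefficients of $\sigma$ are missing from $\Theta(\sigma)$, although those of its continuations are present in their sets. A separating hyperplane gives an objective for which the correct selection beats the best response on real outcomes. On predicted outcomes it cannot do so, by the definition of a best response. The two selections therefore distinguish the predictor from reality, and we use them to improve it. All strategies share the same predictors, so the number of improvements does not grow with $|\Pi|$.

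### 1.4 Related Work and Discussion

**Agnostic Policy Search.** Trajectory trees [KMN99] need no rank or coverage assumption, but have exponential size. PEGASUS [NJ00] shares random seeds among policies, while still simulating each policy it evaluates. The guarantees of [KL02, BKNS03] under concentrability rely on closure properties of $\Pi$. Li [Li26] studies exploratory starts without local resets when $\Pi$ contains an optimal policy. With online access alone, low-rank MDPs require a sample size exponential in the rank [SDM+21].

The closest work is [KLS25], which builds a small tabular emulator of a Block MDP and uses rollouts of test policies to compare states. We use test policies in the same spirit, but we have no latent state to decode. Resets also help when a value function class is given [MFR24].

**Partial Observability.** For history checkpoints, our rank is the dimension of a predictive state representation [LSS01]. Existing polynomial guarantees for such systems use a model class together with an observability or regularity condition [LCSJ22, ZUSL23], or reveal the hidden states in hindsight [LADZ23]. Coverage of beliefs appears in off-policy evaluation, where Zhang and Jiang [ZJ25] show that history-dependent policies are hard to evaluate from passive data by model-free methods.

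**Learning from Conditional Samples.** Growing a list of tests from counterexamples goes back to Angluin [Ang87]. Low-rank sequence distributions can be learned from conditional samples [KKMZ23, LM25]. Those algorithms are computationally efficient and learn in total variation, but they have no actions and their cost is polynomial in the alphabet size.

**Outcome Indistinguishability.** Our predictor is trained by the squared-error boosting argument from multicalibration and outcome indistinguishability [HKRR18, DKR+21]. Testing a predictor against its own best responses is decision calibration [ZKS+21]. Lemma 3.2 adapts the argument that pairs this test with a test against a comparator. That argument is due to Gopalan et al. [GHK+23], and Kim and Perdomo [KP23] extended it to outcomes that depend on the decision. We also use their device of carrying the whole prediction through the updates to avoid a branching recursion. In our setting, the comparators cannot be audited in bulk, so they have to be found one at a time.

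### Organization

Section 2 defines certificates and proves that they give accurate values. Section 3 presents the algorithm and proves Theorem 1. Section 4 derives Theorem 2, and Section 5 proves Theorem 3.

### Notation Overview

For a strategy $\sigma$ at layer $h\le H$, we write $a(\sigma)$ for its first action and $\sigma o$ for the strategy that remains after observing $o$. Thus $V^\sigma(x)=\mathbb E[V^{\sigma o}(x')\mid x,a(\sigma)]$. A strategy at layer $H+1$ is a number $R(\sigma)\in[0,1]$. A *continuation* is a strategy $\pi o_1\cdots o_{h-1}$ with $\pi\in\Pi$. There are countably many.

We write $\|f\|_\nu^2=\mathbb E_\nu[f^2]$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|_n$. Unmarked norms and inner products are Euclidean, or Frobenius for matrices. The unit ball of $\mathbb R^k$ is $\mathbb B$. Our parameters are
$$\eta=\frac{\varepsilon}{3H},\qquad\zeta=\frac{\eta}{13\sqrt{Kd}},\qquad k=\lceil4d\log_2(2/\zeta)\rceil,\qquad L=2\sqrt k,$$
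$$n=\Big\lceil\frac{8L^2}{\zeta^2}\Big(d\ln\big(1+\tfrac{8L}{\zeta}\big)+\ln\tfrac{3H}{\delta}\Big)\Big\rceil,\qquad T=Hk\Big(1+\Big\lceil\frac{4HKnk}{\zeta^2}\Big\rceil\Big).$$
We fix a $\zeta/(2L)$-net $\Lambda$ inside the unit ball of $\|\cdot\|_n$, with $|\Lambda|\le(1+4L/\zeta)^n$. Let $m$ be the least positive integer such that
$$TH|\Pi|\,(m^H+L/\zeta)\,\beta\le\delta/3,\qquad\text{where }\beta=6|\Lambda|\exp\Big(-\frac{m\zeta^2}{2nL^2}\Big).\tag{1}$$
Finally, let $Q=3HKmT^2$ and $m_0=\lceil L^2\zeta^{-2}\ln(6nQ/\delta)\rceil$.

## 2 Value Certificates

We start with two properties of the spaces $\mathcal V_h$.

**Fact 2.1.** *Let $\nu$ be a distribution on $\mathcal X_h$.*

(a) *If $f\in\mathcal V_h$ and $\|f\|_\nu\le c$ with $c>0$, then $|f(x)|\le c\,\kappa_\nu(x)$ for all $x$. Moreover, $\kappa_\nu\ge1$ and $\mathbb E_\nu[\kappa_\nu^2]\le d$.*

(b) *If $f\in\mathcal V_{h+1}$ and $g:\mathcal O\to\mathbb R$ is bounded, then $x\mapsto\mathbb E[g(o)f(x')\mid x,a]$ lies in $\mathcal V_h$ for each action $a$.*

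*Proof.* The first claim follows by scaling, and $\kappa_\nu\ge1$ because $\mathcal V_h$ contains the constants. Restrict $\mathcal V_h$ to the support of $\nu$ and take an orthonormal basis $(u_j)$ in $L^2(\nu)$. On the support, $\kappa_\nu^2=\sum_ju_j^2$, which has mean at most $d$.

For (b), linearity lets us assume that $f=V^\sigma$ and that $g$ takes values in $[0,1]$. The function is then the value of the strategy that plays $a$, follows $\sigma$, and multiplies its payoff by $g(o)$. ∎

In particular, if $d_h^\pi\le C\mu_h$ for all $h$, then Jensen's inequality and part (a) give $\kappa(\pi)\le\sqrt{Cd}$.

### 2.1 Anchors and Features

We check Bellman equations at a fixed sample of checkpoints. Let $\nu_1=\mu_1$ be the point mass at $x_1$. For $h=1,\dots,H$, draw *anchors* $b_{h,1},\dots,b_{h,n}$ independently from $\nu_h$. For $h<H$, let $\nu_{h+1}$ be the equal mixture of $\mu_{h+1}$ and the law of the checkpoint reached from a uniform anchor at layer $h$ by a uniform action. Note that $\mu_h\le2\nu_h$. Inside $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$, a function on $\mathcal X_h$ stands for its vector of values at the anchors.

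**Lemma 2.2.** *With probability at least $1-\delta/3$, for all $h\le H$ and all $f\in\mathcal V_h$ with $\|f\|_\infty\le L$,*
$$\|f\|_{\nu_h}\le\|f\|_n+\zeta.$$

*Proof.* Condition on the earlier layers and fix $f$. Put $u=\|f\|_{\nu_h}^2$ and $\hat u=\|f\|_n^2$. If $\sqrt u>\sqrt{\hat u}+\zeta/2$, then $u-\hat u>\zeta\sqrt u/2$. By the multiplicative Chernoff bound for $f^2\in[0,L^2]$, this has probability at most $\exp(-n\zeta^2/(8L^2))$.

The radius-$L$ ball of $(\mathcal V_h,\|\cdot\|_\infty)$ has a $\zeta/4$-net of size at most $(1+8L/\zeta)^d$. Take a union bound over this net and over $h$. Passing from the net to the whole ball costs another $\zeta/2$. ∎

**The Table.** For each continuation $\sigma$ at a layer $h\le H$, let $\hat v^\sigma\in[0,1]^n$ contain its average payoff over $m_0$ rollouts from each anchor. We call $\hat v^\sigma$ a *row* of the table. A row is sampled when it is first read, and is then stored. It is *accurate* if each entry is within $\zeta/L$ of its mean.

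Until Section 3.2, we fix anchors that satisfy Lemma 2.2 and a table whose rows are all accurate.

**Features.** At each layer $h\le H$ we keep a list $\mathcal F_h$ of at most $k$ continuations. Their values form a map $\phi_h:\mathcal X_h\to[0,1]^k$, and their table rows form the columns of a matrix $\hat\Phi_h\in[0,1]^{n\times k}$. Both are padded with zeros. Since $\|\theta\|_1\le\sqrt k$ for $\theta\in\mathbb B$, accuracy gives
$$\|\hat\Phi_h\theta-\langle\phi_h,\theta\rangle\|_n\le\zeta/2\quad\text{for }\theta\in\mathbb B,\qquad\|\hat v^\sigma-V^\sigma\|_n\le\zeta/2.\tag{2}$$

Let $\theta^\circ(\sigma)$ be the least-norm minimizer of $\|\hat\Phi_h\theta-\hat v^\sigma\|_n$ over $\mathbb B$. We say that $\sigma$ *fits* if the minimum is at most $2\zeta$. In that case, (2) and Lemma 2.2 give
$$\|\hat\Phi_h\theta^\circ(\sigma)-V^\sigma\|_n\le3\zeta,\qquad\|\langle\phi_h,\theta^\circ(\sigma)\rangle-V^\sigma\|_{\nu_h}\le4\zeta.\tag{3}$$
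At layer $H+1$ the only feature is the constant payoff $1$, so $\phi_{H+1}\equiv e_1$. There we set $\theta^\circ(\sigma)=R(\sigma)e_1$, and every strategy fits.

### 2.2 Certificates from a Predictor

An *example* for layer $h\le H$ and action $a$ is generated as follows. Draw $I$ uniformly from $[n]$ and $(o,x')\sim P(\cdot\mid b_{h,I},a)$. Run each feature strategy of layer $h+1$ once from $x'$, and collect the payoffs in $y\in[0,1]^k$. The example is $(o,Y)$, where $Y=e_Iy^\top\in\mathbb R^{n\times k}$. Note that $\|Y\|\le\sqrt k$.

A *selection* is a map $s:\mathcal O\to\mathbb B$. Its *backup* is
$$(\mathcal P_as)(x)=\mathbb E\big[\langle\phi_{h+1}(x'),s(o)\rangle\mid x,a\big].$$
The backup is bounded by $\sqrt k$, and it lies in $\mathcal V_h$ by Fact 2.1(b). Its vector of values at the anchors is $\mathbb E[nYs(o)]$.

The algorithm works in *rounds*. A round begins with feature lists and with *predictors* $M_{h,a}:\mathcal O\to\mathbb R^{n\times k}$ satisfying $\|M_{h,a}(o)\|\le\sqrt k$. It draws $m$ fresh examples for every pair $(h,a)$, which determine the following sets.

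**Definition 2.3 (Certificates).** At layer $H+1$, let $\Theta(\sigma)=\{\theta^\circ(\sigma)\}$. For a continuation $\sigma$ at layer $h\le H$, let $a=a(\sigma)$ and let $(o_j,Y_j)_{j\le m}$ be the examples for $(h,a)$. We call $\sigma o_1,\dots,\sigma o_m$ the *children* of $\sigma$. For $\lambda\in\Lambda$, define the best response and its empirical backup by
$$s_{\sigma,\lambda}(o)=\operatorname*{arg\,max}_{\theta\in\Theta(\sigma o)}\ \lambda^\top M_{h,a}(o)\,\theta,\qquad g_{\sigma,\lambda}=\frac nm\sum_{j=1}^mY_j\,s_{\sigma,\lambda}(o_j).$$
Ties go to the maximizer of least norm, and $s_{\sigma,\lambda}(o)=0$ if $\Theta(\sigma o)$ is empty. If some child has an empty set, let $\Theta(\sigma)=\emptyset$. Otherwise, with distance measured in $\|\cdot\|_n$, let
$$\Theta(\sigma)=\Big\{\theta\in\mathbb B:\ \operatorname{dist}\big(\hat\Phi_h\theta,\ \operatorname{conv}\{g_{\sigma,\lambda}:\lambda\in\Lambda\}\big)\le\eta\Big\}.$$
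A continuation is *explained* if it fits and $\theta^\circ(\sigma)\in\Theta(\sigma)$.

Each $\Theta(\sigma)$ is convex and compact. Once the predictors have been evaluated at the sampled observations, $\Theta(\sigma)$ can be computed for *any* continuation without further samples. Deciding whether $\sigma$ is explained costs one table row.

Since there may be infinitely many continuations, the examples cannot be expected to represent all of them well. We need this only for the ones that the algorithm can reach, and for most of the ones that real episodes reach.

**Definition 2.4 (Good Rounds).** A continuation $\sigma$ at layer $h\le H$, with $a=a(\sigma)$, is *regular* if:

- **(R1)** $\|g_{\sigma,\lambda}-\mathcal P_as_{\sigma,\lambda}\|_n\le\zeta$ for all $\lambda\in\Lambda$.
- **(R2)** Each of the sets $\{o:\Theta(\sigma o)=\emptyset\}$ and $\{o:\sigma o\text{ is not explained}\}$ either contains some $o_j$, or has probability at most $\zeta^2/(nL^2)$ under the example distribution for $(h,a)$.

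The *sample tree* consists of $\Pi$, the children of its members, their children, and so on. A round is *good* if every node of the sample tree at a layer $h\le H$ is regular and if, for every $\pi\in\Pi$, an independent episode of $\pi$ meets an irregular continuation with probability at most $\zeta/L$.

**Lemma 2.5.** *Conditionally on the earlier rounds, a round is good with probability at least $1-\delta/(3T)$.*

*Proof.* Fix $\sigma$ at layer $h$, and condition also on the current examples of all other layers. This determines the selections $s_{\sigma,\lambda}$ and both sets in (R2), since they do not depend on the examples of layer $h$.

We use Hoeffding's inequality in Hilbert space [Pin94]: the mean of $m$ i.i.d. vectors of norm at most $D$ is farther than $\zeta$ from its expectation with probability at most $2\exp(-m\zeta^2/(8D^2))$. Here $\|nYs(o)\|_n^2\le nk=nL^2/4$. So (R1) fails with probability at most $2|\Lambda|\exp(-m\zeta^2/(2nL^2))$. A set of probability above $\zeta^2/(nL^2)$ is missed by all $m$ examples with probability at most $\exp(-m\zeta^2/(nL^2))$. Altogether, $\sigma$ is irregular with probability at most $\beta$.

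A node of the sample tree at layer $h$ has an address in $\Pi\times[m]^{h-1}$. The continuation at a given address depends only on the examples of layers before $h$, so the same bound applies to it. There are at most $H|\Pi|m^H$ addresses.

Finally, fix $\pi$. The probability that an independent episode meets an irregular continuation has expectation at most $H\beta$ over the examples. By Markov's inequality, it exceeds $\zeta/L$ with probability at most $H\beta L/\zeta$. A union bound and (1) complete the proof. ∎

### 2.3 Policy Evaluation via Certificates

We estimate the value of a policy by its smallest certified value,
$$\hat J(\pi)=\min_{\theta\in\Theta(\pi)}\langle\mathbf 1,\hat\Phi_1\theta\rangle_n,\qquad\text{with }\min\emptyset=+\infty.\tag{4}$$
The next theorem makes no assumption on the quality of the features or the predictors. Poor choices can leave a policy without a certificate, but they cannot certify a wrong value for a covered policy.

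**Theorem 2.6.** *In a good round, every $\pi\in\Pi$ with $\Theta(\pi)\neq\emptyset$ satisfies*
$$|\hat J(\pi)-J(\pi)|\le(2\eta+5\zeta)\,H\kappa(\pi).$$

*Proof.* Fix the round, and assume $\kappa(\pi)<\infty$. Run an independent episode of $\pi$, with checkpoints $x_h$, observations $o_h$, continuations $\sigma_h$ and payoff $R$. Let $\tau$ be the first $h\le H$ at which $\sigma_h$ is irregular or $\Theta(\sigma_h)$ is empty. Set $\tau=H+1$ if there is none.

We carry a certificate along the episode. Let $\theta_1$ attain the minimum in (4). Suppose that $h<\tau$ and $\theta_h\in\Theta(\sigma_h)$. Choose, as a function of $(\sigma_h,\theta_h)$, convex weights $c_\lambda$ such that
$$\Big\|\hat\Phi_h\theta_h-\sum_\lambda c_\lambda g_{\sigma_h,\lambda}\Big\|_n\le\eta.$$
Put $s_h=\sum_\lambda c_\lambda s_{\sigma_h,\lambda}$ and $\theta_{h+1}=s_h(o_h)$. By convexity, $\theta_{h+1}\in\Theta(\sigma_{h+1})$ whenever this set is nonempty. Hence $W_h=\langle\phi_h(x_h),\theta_h\rangle$ is defined for all $h\le\tau$. All anchors at layer $1$ equal $x_1$, so (2) gives $|\hat J(\pi)-W_1|\le\zeta/2$.

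First, we bound the drift of $W_h$. For $h<\tau$, the residual
$$\rho_h=\langle\phi_h,\theta_h\rangle-\mathcal P_{a(\sigma_h)}s_h$$
lies in $\mathcal V_h$ and is bounded by $L$. By (2) and (R1), $\|\rho_h\|_n\le\eta+3\zeta/2$. Lemma 2.2 and $\mu_h\le2\nu_h$ then give
$$\|\rho_h\|_{\mu_h}\le\sqrt2\,(\eta+5\zeta/2)\le2\eta.$$
Therefore $|\rho_h(x_h)|\le2\eta\,\kappa_{\mu_h}(x_h)$. This bound is pointwise, so the dependence between $\rho_h$ and $x_h$ does no harm. Given the episode up to $x_h$, the expectation of $W_h-W_{h+1}$ is $\rho_h(x_h)$. Summing over $h<\tau$,
$$|W_1-\mathbb E[W_\tau]|\le2\eta H\kappa(\pi).$$

Next, we bound the probability of stopping early. For $h<\tau$, let
$$p_h(x)=\Pr[\Theta(\sigma_ho)=\emptyset\mid x,a(\sigma_h)].$$
This function lies in $\mathcal V_h$ by Fact 2.1(b). Since $\Theta(\sigma_h)$ is nonempty, no child of $\sigma_h$ has an empty set. So (R2) gives $\|p_h\|_n^2\le\langle\mathbf 1,p_h\rangle_n\le\zeta^2/L^2$. Applying Lemma 2.2 to $Lp_h$ yields $\|Lp_h\|_{\mu_h}\le3\zeta$, and thus $Lp_h(x_h)\le3\zeta\,\kappa_{\mu_h}(x_h)$. An early stop requires an irregular continuation or a step into an empty set, so
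$$L\cdot\Pr[\tau\le H]\le\zeta+3\zeta H\kappa(\pi).$$

Finally, $W_\tau=R$ when $\tau=H+1$, and $|W_\tau-R|\le L$ otherwise. Since $\mathbb E[R]=J(\pi)$,
$$|\hat J(\pi)-J(\pi)|\le\zeta/2+2\eta H\kappa(\pi)+\zeta+3\zeta H\kappa(\pi).$$
The claim follows because $H\kappa(\pi)\ge1$. ∎

## 3 A Learning Algorithm for Certificates

It remains to find features and predictors under which every policy has a certificate. The algorithm in Figure 1 examines the policy with the largest estimate. By the convention in (4), this is a policy without a certificate whenever one exists. If that policy is not explained, the algorithm walks down the sample tree to the source of the failure and repairs it.

> **Certify-and-Repair**
>
> **Initialize:** Draw the anchors. Set $\mathcal F_h=\emptyset$ and $M_{h,a}\equiv0$ for all $h\le H$ and all $a$.
>
> **For** at most $T$ rounds:
>
> 1. Draw fresh examples, evaluate the predictors at their observations, and choose $\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.
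> 2. **If** $\hat\pi$ is explained, return $\hat\pi$ and $\hat J$.
> 3. Set $\sigma=\hat\pi$. While $\sigma$ has a child that is not explained, replace $\sigma$ by that child. Let $h$ be the layer of the final $\sigma$, and let $a=a(\sigma)$.
> 4. **If** $\sigma$ does not fit, append it to $\mathcal F_h$ and reset all predictors to $0$.
> 5. **Else** choose $\lambda\in\Lambda$ to maximize $\langle\lambda,\hat\Phi_h\theta^\circ(\sigma)-g_{\sigma,\lambda}\rangle_n$, and update
> $$M_{h,a}\leftarrow\mathrm{Proj}\Big(M_{h,a}+\frac{\zeta}{4n}F\Big),\qquad F(o)=\lambda\,\big(\theta^\circ(\sigma o)-s_{\sigma,\lambda}(o)\big)^\top.$$

**Figure 1.** The operator $\mathrm{Proj}$ projects each value onto the Frobenius ball of radius $\sqrt k$. Step 3 ends at a layer $h\le H$, since every strategy at layer $H+1$ is explained. The algorithm aborts if a list reaches length $k$ or the rounds run out.

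### 3.1 Reducing Certification to Prediction

We bound the two kinds of repair separately. New features are limited by the rank, through a standard determinant argument.

**Lemma 3.1.** *No list $\mathcal F_h$ reaches length $k$.*

*Proof.* Let $u_t\in\mathbb R^n$ be the vector of true values at the anchors of the $t$-th strategy in the list, divided by $\sqrt n$. These vectors have norm at most $1$ and span at most $d$ dimensions. Let $U_t$ have columns $u_1,\dots,u_t$, and put $G_t=I+\zeta^{-2}U_tU_t^\top$.

The $(t+1)$-st strategy did not fit when it was added. By (2), $\|U_t\theta-u_{t+1}\|>\zeta$ whenever $\|\theta\|\le1$. The formula for the optimal value of ridge regression gives
$$\zeta^{-2}u_{t+1}^\top G_t^{-1}u_{t+1}=\min_\theta\big\{\|\theta\|^2+\zeta^{-2}\|U_t\theta-u_{t+1}\|^2\big\}>1.$$
Hence $\det G_{t+1}>2\det G_t$. By the AM–GM inequality, $\det G_t\le(1+t/(d\zeta^2))^d$.

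If the list reached length $k$, then $r=k/d$ would satisfy $2^r\le1+r/\zeta^2$. But $r\ge4\log_2(2/\zeta)\ge4$, so $2^{r/2}\ge4/\zeta^2$ and $2^{r/2}\ge r$. Their product gives $2^r\ge4r/\zeta^2$, a contradiction. ∎

The central step is that any other failure yields a test that distinguishes the predictor from real outcomes.

**Lemma 3.2.** *Suppose that a good round reaches Step 5. Then, over a fresh example $(o,Y)$ for $(h,a)$, the predictor before the update satisfies*
$$\mathbb E\,\langle F(o),\,Y-M_{h,a}(o)\rangle\ge\zeta.$$

*Proof.* The strategy $\sigma$ is regular, it fits, it is not explained, and all its children are explained. Write $z=\hat\Phi_h\theta^\circ(\sigma)$ and $s^\circ(o)=\theta^\circ(\sigma o)$. Let $E$ be the set of observations $o$ for which $\sigma o$ is not explained. By (R2), $\Pr[o\in E]\le\zeta^2/(nL^2)$. We compare $s^\circ$ with the best response $s_{\sigma,\lambda}$, first on predicted outcomes and then on real ones.

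*Predicted outcomes.* If $o\notin E$, then $s^\circ(o)\in\Theta(\sigma o)$. The definition of the best response gives
$$\langle F(o),M_{h,a}(o)\rangle=\lambda^\top M_{h,a}(o)\big(s^\circ(o)-s_{\sigma,\lambda}(o)\big)\le0.$$
For every $o$, we have $\|F(o)\|\le2\sqrt n$ and $\|M_{h,a}(o)\|\le\sqrt k$. Hence
$$\mathbb E\,\langle F(o),M_{h,a}(o)\rangle\le L\sqrt n\,\Pr[o\in E]\le\zeta.\tag{5}$$

*The best response on real outcomes.* The children of $\sigma$ have nonempty sets, yet $\theta^\circ(\sigma)\notin\Theta(\sigma)$. So $z$ is at distance more than $\eta$ from the convex hull in Definition 2.3. There is therefore a vector $\lambda^*$ with $\|\lambda^*\|_n=1$ such that
$$\langle\lambda^*,z-g_{\sigma,\lambda'}\rangle_n>\eta\qquad\text{for all }\lambda'\in\Lambda.$$
Take $\lambda'$ within $\zeta/(2L)$ of $\lambda^*$. By (R1), $\|z-g_{\sigma,\lambda'}\|_n\le2\sqrt k+\zeta\le2L$, so $\langle\lambda',z-g_{\sigma,\lambda'}\rangle_n>\eta-\zeta$. The maximizer $\lambda$ chosen in Step 5 does at least as well. Using (R1) again,
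$$\langle\lambda,\ z-\mathcal P_as_{\sigma,\lambda}\rangle_n\ge\eta-2\zeta.\tag{6}$$

*The selection $s^\circ$ on real outcomes.* Let $f_o=\langle\phi_{h+1},s^\circ(o)\rangle-V^{\sigma o}$, which lies in $\mathcal V_{h+1}$ and is bounded by $L$. The Bellman equation gives
$$(\mathcal P_as^\circ-V^\sigma)(x)=\mathbb E[f_o(x')\mid x,a].$$
If $h=H$, then $f_o=0$. If $h<H$ and $o\notin E$, then $\sigma o$ fits, so $|f_o(x')|\le4\zeta\,\kappa_{\nu_{h+1}}(x')$ by (3) and Fact 2.1(a). The law of $x'$ in an example is at most $2K\nu_{h+1}$. By Jensen's inequality and Fact 2.1(a),
$$\|\mathcal P_as^\circ-V^\sigma\|_n^2\le\mathbb E[f_o(x')^2]\le16\zeta^2\cdot2Kd+L^2\Pr[o\in E]\le36Kd\,\zeta^2.$$
Since $\sigma$ fits, (3) also gives $\|V^\sigma-z\|_n\le3\zeta$. Therefore
$$\langle\lambda,\ \mathcal P_as^\circ-z\rangle_n\ge-6\sqrt{Kd}\,\zeta-3\zeta.\tag{7}$$

Adding (6) and (7), and recalling that $\eta=13\sqrt{Kd}\,\zeta$, we obtain
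$$\mathbb E\,\langle F(o),Y\rangle=\langle\lambda,\ \mathcal P_as^\circ-\mathcal P_as_{\sigma,\lambda}\rangle_n\ge7\sqrt{Kd}\,\zeta-5\zeta\ge2\zeta.$$
Subtracting (5) proves the lemma. ∎

**Proposition 3.3.** *If every round that the algorithm executes is good, then it returns in Step 2.*

*Proof.* Call a maximal run of rounds with the same feature lists a *phase*. By Lemma 3.1, there are at most $Hk$ phases. Within a phase, the example distributions are fixed. For each $(h,a)$, consider the potential
$$\mathbb E\,\|M_{h,a}(o)-Y\|^2,$$
which is at most $k$ at the start of the phase. The projection cannot increase it, because $\|Y\|\le\sqrt k$. By Lemma 3.2 and $\|F(o)\|^2\le4n$, an update decreases it by at least
$$2\cdot\frac{\zeta}{4n}\cdot\zeta-\Big(\frac{\zeta}{4n}\Big)^2\cdot4n=\frac{\zeta^2}{4n}.$$
A phase thus contains at most $4HKnk/\zeta^2$ updates, followed by one round that adds a feature or returns. The total is at most $T$. ∎

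### 3.2 End-to-End Analysis

**Representing Predictors.** A predictor is stored as the list of its updates. With each update we keep $\sigma$, $\lambda$, the examples of that round, and the values that the predictors of that round took at those examples.

To evaluate the predictor at a new observation $o$, we start from the zero matrix and apply the updates in order. Each update needs three things:

- the vector $\theta^\circ(\sigma o)$, which costs one table row;
- the set $\Theta(\sigma o)$ of its own round, which is computed from the stored data without samples;
- the value of the predictor at $o$ just before the update, which is the matrix we are carrying.

One evaluation therefore reads at most $T$ rows. Rows come from plain rollouts of continuations, so simulations are never nested.

*Proof of Theorem 1.* We first count samples. A round reads at most $HKmT$ rows in Step 1, and at most $1+Hm$ in the remaining steps. So the algorithm reads at most $Q$ rows, each costing at most $nm_0H$ samples. The anchors cost at most $Hn$ samples, and the examples cost at most $THKm(1+kH)$.

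Let $\tilde O$ hide factors polylogarithmic in $d,K,H,1/\varepsilon,1/\delta$ and $\log(2|\Pi|)$. Then
$$n=\tilde O(d^2\zeta^{-2}),\quad T=\tilde O(H^2Kd^4\zeta^{-4}),\quad m=\tilde O\big(d^5\zeta^{-6}\log(2|\Pi|)\big),\quad m_0=\tilde O(d\zeta^{-2}).$$
The total number of samples is
$$\tilde O\big(d^{25}K^{12}H^{24}\varepsilon^{-18}\log(2|\Pi|)\big).$$
We have not tried to optimize these exponents.

Next, we remove the assumption that all rows are accurate. Given the anchors, imagine that the whole table is drawn in advance, independently of the examples. Form a *corrected* table by replacing each inaccurate row with its expectation. The executions on the two tables coincide until an inaccurate row is read. By Hoeffding's inequality, a newly read row is inaccurate with conditional probability at most $2n\exp(-2m_0\zeta^2/L^2)\le\delta/(3Q)$. So the executions coincide with probability at least $1-\delta/3$.

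Consider the execution on the corrected table. By Lemmas 2.2 and 2.5, with probability at least $1-2\delta/3$, the anchors satisfy Lemma 2.2 and all executed rounds are good. On this event, Proposition 3.3 shows that the algorithm returns an explained policy $\hat\pi$. By (3) and (4),
$$\hat J(\hat\pi)\le\langle\mathbf 1,\hat\Phi_1\theta^\circ(\hat\pi)\rangle_n\le J(\hat\pi)+3\zeta.$$
Since $\hat\pi$ maximizes $\hat J$, every estimate is finite. So every $\Theta(\pi)$ is nonempty, and Theorem 2.6 applies to all of $\Pi$. For each $\pi\in\Pi$,
$$J(\hat\pi)\ge\hat J(\pi)-3\zeta\ge J(\pi)-(2\eta+8\zeta)H\kappa(\pi).$$
Both claims follow from $(2\eta+8\zeta)H\le3\eta H=\varepsilon$. ∎

## 4 POMDPs, Games and Low-Rank MDPs

We now prove the three parts of Theorem 2. In each statement, the guarantee holds with probability at least $1-\delta$, and the sample size is also polynomial in $K$, $H$, $1/\varepsilon$ and $\log(1/\delta)$.

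For a history $x$ in a POMDP, let $q(x)$ be the posterior distribution of the hidden state. Let $\Sigma_h=\mathbb E_{\mu_h}[q(x)q(x)^\top]$.

**Corollary 4.1 (POMDPs).** *Consider a POMDP with at most $S$ hidden states per step. With a number of samples polynomial in $S$, $C$ and $\log|\Pi|$, one can find $\hat\pi\in\Pi$ such that $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every $\pi\in\Pi$ that satisfies the following condition at all layers $h\le H$.*

- *With hidden-state checkpoints: $d_h^\pi\le C\mu_h$.*
- *With history checkpoints: $\mathbb E_{d_h^\pi}[q(x)^\top\Sigma_h^{-1}q(x)]\le C$. If $\Sigma_h$ is singular, we use its pseudoinverse and take the form to be infinite outside its range.*

*Proof.* In the first case, $|\mathcal X_h|\le S$, so $d\le S$ and $\kappa(\pi)\le\sqrt{CS}$.

In the second case, $V^\sigma(x)$ is the average under $q(x)$ of the values of $\sigma$ at the hidden states. So every $f\in\mathcal V_h$ has the form $\langle q(x),u\rangle$, and $d\le S$. Since $\|f\|_{\mu_h}^2=u^\top\Sigma_hu$, Cauchy–Schwarz gives $\kappa_{\mu_h}(x)^2\le q(x)^\top\Sigma_h^{-1}q(x)$. Hence $\kappa(\pi)\le\sqrt C$.

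In both cases, apply Theorem 1 with accuracy $\varepsilon/\sqrt{CS}$. ∎

Next, consider a game with $N$ players. Player $i$ sees part of each observation, has a finite class $\Pi_i$ of history-dependent policies, and has a payoff in $[0,1]$. Here $K$ counts joint actions.

**Corollary 4.2 (Games).** *Suppose that the environment has rank at most $d$, and that every profile in $\prod_i\Pi_i$ has coverage coefficient at most $\kappa$. With a number of samples polynomial in $d$, $\kappa$, $\log N$ and $\sum_i\log|\Pi_i|$, one can find an $\varepsilon$-approximate mixed Nash, correlated or coarse correlated equilibrium of the game restricted to these classes.*

*Proof.* Let $\Pi$ contain one strategy for each profile and each player's payoff. Theorem 1 with accuracy $\varepsilon/(2\kappa)$ estimates all payoffs of the restricted game within $\varepsilon/2$. Take an exact equilibrium of the estimated game. The true gain from any deviation differs from its estimated gain by at most $\varepsilon$. ∎

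Finally, an MDP has *transition rank* at most $r$ if, at each layer, the functions $(x,a)\mapsto\mathbb E[f(x')\mid x,a]$ for bounded $f$ span at most $r$ dimensions. Block MDPs with $r$ latent states are a special case.

**Corollary 4.3 (Low-Rank MDPs).** *Consider an MDP of transition rank at most $r$, with arbitrary rewards in $[0,1]$. With a number of samples polynomial in $r$, $C$ and $\log|\Pi|$, one can find a policy in $\Pi$ whose expected return is at most $\varepsilon$ below that of any $\pi\in\Pi$ with $d_h^\pi\le C\mu_h$ for all $h$.*

*Proof.* Let checkpoints be states. Let each observation consist of the next state and a bit whose mean is the expected reward $\bar R(x,a)$. We generate the bit from a second simulator call, so that it is independent of the next state given $(x,a)$. The payoff is the average of the bits.

A strategy with first action $a$ then has a value function of the form
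$$\bar R(x,a)\,\mathbb E[f_1(x')\mid x,a]+\big(1-\bar R(x,a)\big)\,\mathbb E[f_0(x')\mid x,a].$$
These functions span at most $d=2rK$ dimensions. Apply Theorem 1 with accuracy $\varepsilon/(H\sqrt{Cd})$. ∎

## 5 Connections to Hidden-State Coverage

The two cases of Corollary 4.1 ask for different kinds of coverage. The example of Section 1.3 shows that this difference is necessary, which proves Theorem 3.

**Proposition 5.1.** *Consider the example of Section 1.3.*

(a) *With hidden-state checkpoints, every policy has $\kappa(\pi)\le2$. Hence $\mathrm{poly}(H)$ samples suffice to find $w$ with probability at least $2/3$.*

(b) *With history checkpoints, $\kappa(w)^2=2^{H-1}$. Any algorithm that, for every $w$, returns a $1/4$-optimal action sequence with probability at least $1/2$ uses at least $2^{H-1}-1$ samples in the worst case.*

*Proof.* Under random play, the hidden bit at layer $h$ equals $1$ with probability $1/2+2^{-h}$. Every reachable hidden state $x$ thus has $\mu_h(x)\ge1/4$. Since $\kappa_{\mu_h}(x)\le\mu_h(x)^{-1/2}$, we get $\kappa(\pi)\le2$. The sequence $w$ has value $1$ and all others have value $1/2$, so (a) follows from Theorem 1.

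A history checkpoint at layer $h\le H$ is an action prefix, and $\mu_h$ is uniform over prefixes. The indicator of the correct prefix lies in $\mathcal V_h$, since it equals $2V^\sigma-1$ when $\sigma$ plays the rest of $w$. The bound $\kappa_{\mu_h}(x)\le\mu_h(x)^{-1/2}$ is therefore tight at that prefix, and $\kappa(w)^2=2^{H-1}$.

Only simulator calls at the last step depend on $w$. Such a call returns $1$ if the complete sequence is $w$, and a fresh fair bit otherwise. Couple the algorithm with a run in which all these calls return fair bits. The two runs agree until $w$ is queried, and the second run is independent of $w$. For uniform $w$, an algorithm that uses at most $t$ samples thus queries or returns $w$ with probability at most $(t+1)2^{-H}$. Since $w$ is the only $1/4$-optimal sequence, $t\ge2^{H-1}-1$. ∎

**On Computation.** Certify-and-Repair shares its samples among all policies, but it evaluates certificates on a tree with up to $|\Pi|m^H$ leaves. We leave open whether the same guarantee can be obtained with polynomially many calls to a natural optimization oracle for $\Pi$, and what the optimal sample complexity is.
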